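\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hc}{\mathcal{H}}
\newcommand{\fc}{\mathcal{F}}
\newcommand{\pc}{\mathcal{P}}
\newcommand{\cc}{\mathcal{C}}
\newcommand{\bc}{\mathcal{B}}
\newcommand{\kc}{\mathcal{K}}
\newcommand{\ep}{\varepsilon}

\begin{document}

\title{\textbf{Weighted uniform bands and exact minimax rates for integral functionals of a density on $\R^d$}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $f$ be an $s$-H\"older density on $\R^d$ with $\int f^\beta\le M$. We determine the minimax rate, logarithmic factors included, for estimating $\int\phi(f)$ when $\phi$ ranges over the integrands with a given smoothness and a given order at zero. The smoothness $s$ is arbitrary, and $f$ may vanish or have heavy tails. We also obtain the exact rates for R\'enyi entropies and $L_\alpha$-norms of every non-integer order. The main tool is a confidence band on the whole of $\R^d$ whose width, divided by a power of the density level, satisfies a weak-type inequality. It yields a bandwidth depending on the data and on the location, at which polynomials in $f(x)$ of degree of order $\log n$ can be estimated almost without bias.
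\end{abstract}

\noindent\textbf{Keywords:} integral functional, R\'enyi entropy, weighted uniform consistency, local bandwidth, minimax rate, polynomial approximation.\smallskip\\
\noindent\textbf{AMS 2020 Subject Classifications:} 62G05, 62G07, 62G15, 62C20.

\section{Introduction}

Suppose that $X_1,\ldots,X_n$ are independent observations from a density $f$ on $\R^d$, and that we wish to estimate
$$I_\phi(f)=\int_{\R^d}\phi(f(x))\,dx$$
for a given function $\phi$ with $\phi(0)=0$. Much of the difficulty lies where $f$ is small. The usual integrands, such as $y^\alpha$ and $y\log y$, are singular at zero, and the region where $f$ is small can have a very large volume.

One approach goes through weighted sup-norms. For a kernel estimator $f_{n,h}$ and $0<\beta<1/2$, Gin\'e, Koltchinskii and Zinn \cite{GKZ} found when $\|f^{-\beta}(f_{n,h}-\E f_{n,h})\|_\infty$ has the same order as the unweighted norm. Dony and Einmahl \cite{DE} made this bound uniform in $h$, so that the bandwidth may depend on the data and on the location. Their motivating example is that the bound controls the random part of $I_\phi(f_{n,h})$ when $\phi$ is Lipschitz and $\int f^\beta<\infty$. These results do not concern the bias, and their regularity conditions exclude, for instance, a continuous density with an isolated zero. They leave open how well $I_\phi(f)$ can be estimated under such a tail condition.

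Optimal rates are known in several special situations. For smooth functionals of an $s$-smooth density on a bounded domain the rate is $n^{-1/2}+n^{-4s/(4s+d)}$; see \cite{BR,BM,La,KP,TLRV}. Berrett and Samworth \cite{BS} construct efficient estimators on $\R^d$ when the derivatives of the density are controlled relative to the density itself. Han, Jiao, Weissman and Wu \cite{HJWW} allow $f$ to vanish freely. They find the rate for Shannon entropy when $s\le2$, smoothness is measured in $L_p$ with $2\le p<\infty$, and the tails are light. For H\"older balls their bounds differ by a power of $\log n$. Goldenshluger and Lepski \cite{GL1,GL2} study $\|f\|_\alpha$ on $\R^d$. They prove lower bounds for all $\alpha>1$, show that integer and non-integer orders behave differently, and construct optimal estimators for integer orders. For non-smooth functionals in Gaussian white noise, where the noise does not depend on the level of the signal, see \cite{LNS,HJM}.

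We solve the problem for H\"older densities of any smoothness, under the tail condition of \cite{DE}, and for a scale of integrands that contains the Lipschitz functions, the powers and $y\log y$.

We write $|A|$ for Lebesgue measure. A dyadic cube is a half-open cube of the usual grid of side $2^{-j}$, $j\ge0$. The $C^t$-norm is the sum of the sup-norms of the derivatives of order less than $t$ and of the H\"older constants, with exponent $t+1-\lceil t\rceil$, of the derivatives of order $\lceil t\rceil-1$.

\paragraph{Assumptions on the density.} Fix $s>0$, $M\ge1$ and $0\le\beta\le1$. Let $\hc$ be the set of functions on $\R^d$ with
$$f\ge0,\qquad \|f\|_{C^s}\le M,\leqno(D.i)$$
and let $\fc$ be the set of densities in $\hc$ with
$$\int_{\{f>0\}}f^\beta\le M.\leqno(D.ii)$$
For $\beta=0$ this bounds the volume of the positivity set. For $\beta=1$ it is no restriction.

\paragraph{Assumptions on the integrand.} Fix $\alpha>\beta$ and $\gamma\ge1$. Let $\Phi(\alpha,\gamma)$ consist of the functions with $\phi(0)=0$ and $\phi(y)=y\theta(y)$ for $y>0$, where
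$$\big\|\,t\mapsto\theta(yt)-\theta(y)\,\big\|_{C^\gamma[1,2]}\le y^{\alpha-1},\qquad 0<y\le M.\leqno(I.i)$$
Thus $\gamma$ is the smoothness of $\phi$ and $\alpha$ is its order at zero. Linear terms are ignored, as they may be since $\int f=1$. Up to constant factors, Lipschitz functions vanishing at zero belong to $\Phi(1,1)$, and for every $\gamma$ we have $y^\alpha\in\Phi(\alpha,\gamma)$ and $y\log y\in\Phi(1,\gamma)$.

\medskip
Throughout, $n$ is large, $V(y)=|\{f\ge y\}|$, and
$$\ell=\log n,\quad \rho=\frac{\ell}{n},\quad \tau=\rho^{s/(s+d)},\quad \ep=\frac{\tau}{\ell^2},\quad a=\frac{s}{2s+d},\quad b=\frac{4s}{4s+d}.$$
The positive constants $c,C$ and those implicit in $\lesssim$ and $\asymp$ do not depend on $n$, $f$ or $\phi$. Our first result takes the place of the weighted sup-norm bounds described above.

\begin{theo}\label{t1}
There are continuous functions $0\le f^-\le f^+\le M$, determined by the sample and by $s,M$, such that for every density $f\in\hc$ the following hold with probability at least $1-n^{-2}$.
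\begin{itemize}
\item[(a)] $f^-\le f\le f^+$ on $\R^d$.
\item[(b)] For all $y\ge C\tau$ and $h\le y^{1/s}$, the dyadic cubes of side $h$ that meet $\{f^+>y\}$ have total volume at most $CV(cy)$.
\item[(c)] For all $y\ge C\tau$ and $\lambda>0$,
$$\big|\{y<f^+\le2y,\ \ f^+-f^->\lambda(y\rho)^{a}\}\big|\le C\lambda^{-(2+d/s)}\,V(cy).$$
\end{itemize}
\end{theo}

\paragraph{Remark.} Part (a) is a sup-norm bound with the random weight $1/(f^+-f^-)$. By (c), the width at level $y$ is of order at most $(y\rho)^a$ outside a small set. For $s\le2$, Patschkowski and Rohde \cite{PR} obtained pointwise bounds of this form. For $s>2$ an exceptional set cannot be avoided in general. Indeed, let $d=1$ and $f(x)=x^2$ near $0$. Raising $f$ by $\delta$ near $0$ costs $O(\delta^{3/2})$ in squared Hellinger distance. Hence, with probability bounded away from zero, a valid band has width at least $cn^{-2/3}\gg\tau$ at a point where $f$ vanishes.

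\medskip
Let $R_n(\phi)=\inf_{\hat I}\sup_{f\in\fc}\{\E_f(\hat I-I_\phi(f))^2\}^{1/2}$. In the next two theorems the lower bounds require $M\ge M_0$, where $M_0$ depends only on the other parameters.

\begin{theo}\label{t2}
Let $s>0$, $0\le\beta\le1$, $\alpha>\beta$ and $\gamma\ge1$. If $\beta=0$, assume that $\alpha\ne\gamma(s+d)/(2s+d)$. Then $\sup_{\phi\in\Phi(\alpha,\gamma)}R_n(\phi)\asymp r_n$, where
\begin{equation}\label{rate}
r_n=n^{-1/2}+n^{-\frac{4s}{4s+d}}+\frac{(\log n/n)^{\frac{\gamma s}{2s+d}}}{(\log n)^{\gamma}}+\frac{(\log n/n)^{\frac{(\alpha-\beta)s}{s+d}}}{(\log n)^{\gamma\wedge2(\alpha-\beta)}}.
\end{equation}
\end{theo}

\paragraph{Remark.} The first two terms are those of a quadratic functional. The third comes from the roughness of $\phi$, and the fourth from the zeros and tails of $f$. We have $r_n\asymp n^{-1/2}$ if and only if
$$s\ge\frac d4,\qquad \gamma\ge1+\frac d{2s},\qquad \alpha-\beta\ge\frac12+\frac d{2s}.$$
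For the Lipschitz integrands of \cite{DE}, the usual exponent $s/(2s+d)$ is attainable exactly when $\beta\le s/(2s+d)$. This threshold increases to their bound $1/2$ as $s\to\infty$.

\medskip
The least favourable integrands in Theorem \ref{t2} depend on $n$. The next result concerns fixed functionals.

\begin{theo}\label{t3}
Let $s>0$.
\begin{itemize}
\item[(a)] Let $0\le\beta\le1$ and $\alpha>\beta$. Suppose that $\phi(y)=y^\alpha$ with $\alpha$ not an integer, or that $\phi(y)=y\log y$ and $\alpha=1$. Then
$$R_n(\phi)\asymp n^{-1/2}+n^{-\frac{4s}{4s+d}}+\Big(n^{-\frac s{s+d}}(\log n)^{-\frac{s+2d}{s+d}}\Big)^{\alpha-\beta}.$$
\item[(b)] If $\alpha>1$ is not an integer, the minimax root mean square error for estimating $\|f\|_\alpha$ over all densities in $\hc$ is of order
$$n^{-1/2}+\Big(n^{-\frac s{s+d}}(\log n)^{-\frac{s+2d}{s+d}}\Big)^{1-1/\alpha}.$$
\end{itemize}
\end{theo}

\paragraph{Remark.} The quantity in parentheses is $\ep$. If $\beta<1$, then $\int f^\alpha$ is bounded away from $0$ and $\infty$ on $\fc$, so (a) is also the rate for the R\'enyi entropy of order $\alpha$. For $y\log y$ and $\beta=0$ the lower bound is that of \cite{HJWW}. Part (b) settles the non-integer case of the problem of \cite{GL1,GL2} for isotropic H\"older balls. We do not treat their more general Nikol'skii classes. Our estimators use $s$ and $M$, and we make no claim about their computational cost.

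\medskip
Several ingredients are borrowed. Envelopes of all densities compatible with the data were used under shape constraints in \cite{HS}. The pairing of polynomial approximation with moment matching is due to \cite{LNS}; see also \cite{WY,HJWW}. Discarding products of fine-scale terms is an idea from the estimation of $\int f^3$ \cite{KP,TLRV}. The new steps are the weak-type bound of Theorem \ref{t1}, kernels of arbitrary order supported on the estimated sublevel sets of $f$, and the resulting choice of local bandwidth. They remove the need for nonnegative kernels, which is the source of the restriction $s\le2$ in \cite{HJWW}.

Theorem \ref{t1} is proved in Section 2, Theorem \ref{t2} in Sections 3 and 4, and Theorem \ref{t3} in Section 5.

\section{Proof of Theorem 1.1}

Let $\pc$ be the space of polynomials on $\R^d$ of degree less than $s$, and let $D$ be its dimension. By Taylor's formula there is a constant $L\ge M$ such that, for every $g\in\hc$ and every dyadic cube $Q$ of side $h$, some $p_{Q,g}\in\pc$ satisfies
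\begin{equation}\label{taylor}
g\le p_{Q,g}\le g+Lh^s\quad\text{on }Q.
\end{equation}
Since $\sup_Q|\nabla p|\lesssim h^{-1}\sup_Q|p|$ on $\pc$, there is also a $c_0>0$ such that
\begin{equation}\label{half}
\big|Q\cap\{p\ge\tfrac12\textstyle\sup_Qp\}\big|\ge c_0|Q|\quad\text{whenever $p\in\pc$ is nonnegative on }Q.
\end{equation}
We shall use twice the following form of Auerbach's determinant argument.

\begin{lem}\label{span}
A bounded subset $S$ of a $D$-dimensional space contains linearly independent elements $v_1,\ldots,v_{D'}$, $D'\le D$, such that every $v\in S$ equals $\sum_rc_rv_r$ with $|c_r|\le2$.
\end{lem}
\begin{proof}
Work in the span of $S$. Choose a basis from $S$ whose determinant exceeds, in absolute value, half the supremum over all such bases, and apply Cramer's rule.
\end{proof}

Let $\bc$ be the class of sets $Q\cap\{p_1>0\}\cap\{p_2>0\}$, with $Q$ a dyadic cube and $p_1,p_2\in\pc$. This is a VC class. Let $P_n$ be the empirical measure and $P$ the law of $X_1$. The relative deviation inequalities of Vapnik and Chervonenkis \cite[Theorem 5.1]{BBL} state that each of $\sup_\bc(P-P_n)/\sqrt P$ and $\sup_\bc(P_n-P)/\sqrt{P_n}$ exceeds $t$ with probability at most $4\mathbb S(2n)e^{-nt^2/4}$. Here $\mathbb S$ is the shatter function of $\bc$, which grows polynomially. Hence, if $C_0$ is large enough, the set
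$$\cc=\Big\{g\in\hc:\ \Big|\Big(\int_Bg\Big)^{1/2}-P_n(B)^{1/2}\Big|\le(C_0\rho)^{1/2}\ \text{ for all }B\in\bc\Big\}$$
contains $f$ with probability at least $1-n^{-2}$. Define
$$f^-=\inf_{g\in\cc}g,\qquad f^+=\sup_{g\in\cc}g,$$
and put $f^\pm=0$ if $\cc$ is empty. These functions are continuous because $\hc$ is equicontinuous. They are measurable in the sample, because $\hc$ is compact under locally uniform convergence and it suffices to impose the constraints for polynomials with rational coefficients.

Assume from now on that $f\in\cc$. Then (a) holds, and
\begin{equation}\label{hell}
\Big|\Big(\int_Bg\Big)^{1/2}-\Big(\int_Bf\Big)^{1/2}\Big|\le2(C_0\rho)^{1/2},\qquad g\in\cc,\ B\in\bc.
\end{equation}
In (b) and (c) we may suppose that $y<M$.

To prove (b), put $c=c_0/32$ and let $h_*$ be the largest dyadic side with $Lh_*^s\le cy$. If $y\ge C\tau$ with $C$ large, then $8C_0\rho h_*^{-d}\le cy$. For a cube $Q$ of side $h_*$ and $g\in\cc$, relations (\ref{taylor})--(\ref{hell}) give
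$$\frac{c_0}2\sup_Qg\le\frac1{|Q|}\int_Qg+cy\le2\sup_Qf+2cy.$$
If $Q$ meets $\{f^+>y\}$, it follows that $\sup_Qf\ge7cy$. By (\ref{taylor}) and (\ref{half}), $f\ge cy$ on a proportion $c_0$ of $Q$. This proves (b) for $h=h_*$, and hence for $h\le h_*$. Passing to a side $h\in(h_*,y^{1/s}]$ multiplies the volume by at most $(h/h_*)^d\lesssim1$.

To prove (c), put $u=\lambda(y\rho)^a$. The set in question is empty unless $u\le2y$. Let $v=u/(8D+2)\le y$, and let $h$ be the largest dyadic side with $Lh^s\le v$. Fix a cube $Q$ of side $h$ and set
$$E=Q\cap\{p_{Q,f}<4y\}\supset Q\cap\{f^+\le2y\},\qquad q_g=p_{Q,g}-p_{Q,f}\quad(g\in\cc).$$
On $B=E\cap\{q_g>2v\}\in\bc$ we have $f\le4y$ and $g\ge f+v$. The left side of (\ref{hell}) is therefore at least $v|B|^{1/2}/(2\sqrt{5y})$. The same holds for $B=E\cap\{q_g<-2v\}$, where $g\le f-v$. Consequently
\begin{equation}\label{one}
|E\cap\{|q_g|>2v\}|\lesssim\rho y/v^2\quad\text{for each }g\in\cc.
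\end{equation}

Apply Lemma \ref{span} to $\{q_g:g\in\cc\}$, and remove from $E$ the sets (\ref{one}) belonging to the at most $D$ selected polynomials. On the rest of $E$ we have $|q_g|\le4Dv$, and hence $|g-f|\le(4D+1)v$, for all $g\in\cc$ simultaneously. Thus $f^+-f^-\le u$ there. By (b), at most $CV(cy)h^{-d}$ cubes need to be considered. The set in (c) therefore has measure at most $CV(cy)\rho y/u^{2+d/s}$, which is the assertion because $1/a=2+d/s$. \qed

\section{Proof of Theorem 1.2: the upper bound}

Summing $(I.i)$ over dyadic intervals gives
\begin{equation}\label{osc}
|\theta(t)-\theta(t')|\lesssim\int_t^{2t'}y^{\alpha-2}\,dy,\qquad0<t\le t'\le2M.
\end{equation}
After subtracting a linear function from $\phi$ we may thus assume that $|\theta(y)|\lesssim y^{\alpha-1}(1+|\log y|)$ on $(0,2M]$. In particular $|I_\phi(f)|\lesssim1$ on $\fc$.

A small number $0<\eta<(s\wedge d)/8$ will be fixed at the end. Multiplicative constants may depend on $\eta$, but constants in exponents of $n$ do not. Let $k=\lfloor c_\eta\ell\rfloor$, where $c_\eta\in(0,1)$ is so small that the factors $C^k$ appearing below are at most $n^\eta$.

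Since $r_{4n}\asymp r_n$, we may use $4n$ observations. The first $n$ give the band of Theorem \ref{t1}. From the others we form independent Poisson processes $N_1,\ldots,N_k$ with intensity $(n/k)f$, and $N',N''$ with intensity $(n/2)f$. The probability that this requires more than $3n$ observations is exponentially small. We truncate the final estimate to $[-\ell,\ell]$, and set it to zero whenever it is undefined. A shortage of observations or a failure of the band then contributes $O(\ell/n)$ to the risk. The auxiliary randomization can be removed by Jensen's inequality.

\emph{For the rest of this section we condition on the first $n$ observations and assume that (a)--(c) of Theorem \ref{t1} hold. The error of an estimator means its conditional root mean square error.}

We begin with kernels that live on a prescribed set.

\begin{lem}\label{ker}
Let $Q$ be a dyadic cube, $E\subset Q$ measurable and $0<\delta\le|Q|$. There is a set $Z\subset E$ with $|Z|\le D\delta$, and $Z=\emptyset$ if $E=Q$, such that for every $x\in E\setminus Z$ some function $K_x$ vanishing off $E$ satisfies
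$$\int K_xp=p(x)\quad(p\in\pc),\qquad\|K_x\|_1\lesssim1,\qquad\|K_x\|_\infty\lesssim1/\delta.$$
\end{lem}
\begin{proof}
If $E=Q$, use the kernel of the orthogonal projection of $L_2(Q)$ onto $\pc$. If $|E|=0$, take $Z=E$. Otherwise let $\kc$ be the set of functions $K$ on $E$ with $\|K\|_1\le1$ and $\|K\|_\infty\le1/\delta$. The functionals $p\mapsto\int Kp$ form a bounded set that spans the dual of $\pc$. Select $K_1,\ldots,K_D\in\kc$ by Lemma \ref{span}, and let $q_1,\ldots,q_D$ be the dual basis of $\pc$. Then $|\int Kq_r|\le2$ for all $K\in\kc$.

The set $Z_r=E\cap\{|q_r|>2\}$ has measure less than $\delta$, since otherwise $K=\mathrm{sign}(q_r)1_{Z_r}/|Z_r|$ would violate this inequality. Take $Z=\bigcup_rZ_r$ and $K_x=\sum_rq_r(x)K_r$.
\end{proof}

The $K_r$ can be chosen among the restrictions to $E$ of a fixed countable family of step functions. This makes the construction below measurable in the sample.

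Next we choose a level and a bandwidth for each point. Put
$$h_j=2^{-j},\qquad y_j=Mh_j^s,\qquad z_j=\frac{\rho}{y_jh_j^d}.$$
Let $J$ be the largest integer with $y_J\ge C\tau$, where $C\ge M$ is at least the constant of Theorem \ref{t1}. Then $J\lesssim\ell$, $y_J\asymp\tau$, $z_J\asymp1$, and $z_i\le1$ for $i\le J$. For $0\le i\le J$ and $j\ge i$ set
$$\delta_{ij}=\frac{\rho y_i}{y_j^2},\qquad \pi_{ij}=\frac{\delta_{ij}}{h_j^d}=z_i\Big(\frac{y_j}{y_i}\Big)^{-1/a}.$$
Call $(i,j)$ \emph{admissible} if $\pi_{ij}\le1$, that is, if $z_i^a\le y_j/y_i\le1$.

For an admissible pair, every $m\ge0$ and every dyadic cube $Q$ of side $h_{j+m}$, apply Lemma \ref{ker} with
\begin{equation}\label{Ed}
E=Q\cap\{f^+\le y_i\},\qquad\delta=\delta_{ij}2^{-m(d+\eta)}.
\end{equation}
Let $Z_{ij}$ be the union of all the exceptional sets. Summing over $m$ shows that
\begin{equation}\label{Z}
|S\cap Z_{ij}|\lesssim\pi_{ij}|S|\quad\text{if $S$ is a union of dyadic cubes of side }h_j.
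\end{equation}
Call $x$ \emph{$(i,j)$-regular} if $f^+(x)\le y_i$ and $x\notin Z_{ij}$, and if, when $j>i$, also
$$f^-(x)\ge y_{i+2},\qquad f^+(x)-f^-(x)\le y_j.$$

If $f^+\le y_i$ on a cube of side $h_i$, then every point of that cube is $(i,i)$-regular. In particular all points are $(0,0)$-regular. Let $i(x)$ be the largest $i\le J$ for which $x$ is $(i,i)$-regular. If $i(x)=J$, put $j(x)=J$. Otherwise let $j(x)$ be the largest $j$ for which $(i(x),j)$ is admissible and $x$ is $(i(x),j)$-regular. The bandwidth at $x$ is $h_{j(x)}$, and the sets
$$A_{ij}=\{x:i(x)=i,\ j(x)=j\}$$
partition $\R^d$. For $i<J$, let $S_i$ be the union of the cubes of side $h_{i+1}$ that meet $\{f^+>y_{i+1}\}$, and let $V_i=V(cy_{i+1})$ with $c$ as in Theorem \ref{t1}.

\begin{lem}\label{vol}
For $i<J$ we have $A_{ij}\subset S_i$, $|S_i|\lesssim V_i$ and $|A_{ij}|\lesssim\pi_{ij}V_i$.
\end{lem}
\begin{proof}
Points outside $S_i$ are $(i+1,i+1)$-regular, which gives the inclusion. The second assertion is Theorem \ref{t1}(b). It implies the third when $(i,j+1)$ is not admissible, because then $\pi_{ij}\gtrsim1$.

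Otherwise, a point $x\in A_{ij}$ is neither $(i+1,i+1)$-regular nor $(i,j+1)$-regular. If $f^+(x)\le y_{i+1}$, then $x\in Z_{i+1,i+1}$. If $y_{i+1}<f^+(x)\le y_i$, then either $x\in Z_{i,j+1}$ or
$$f^+(x)-f^-(x)>\min(y_{j+1},\,y_{i+1}-y_{i+2})\gtrsim y_j.$$
Points of the last kind have measure $\lesssim\pi_{ij}V_i$, by Theorem \ref{t1}(c) applied to a bounded number of levels. For the other two kinds use (\ref{Z}) with $S=S_i$, noting that $\pi_{i+1,i+1}+\pi_{i,j+1}\lesssim\pi_{ij}$.
\end{proof}

On each $A_{ij}$ we now replace $\phi$ by a polynomial. Near zero we need a weighted form of Jackson's theorem.

\begin{lem}\label{app}
For $0<y\le M$ there is a polynomial $P$ of degree at most $k$, with $P(0)=0$, such that for every $\beta'\in[0,1]$ with $\beta'<\alpha$,
$$|\phi(yt)-P(t)|\lesssim y^\alpha t^{\beta'}k^{-(\gamma\wedge2(\alpha-\beta'))},\qquad0<t\le1.$$
\end{lem}
\begin{proof}
Replacing $\phi$ by $y^{-\alpha}\phi(y\,\cdot)$, we may take $y=1$. Let $t_0=k^{-2}$, and let $\chi$ be smooth, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Put
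$$\tilde\theta(t)=\theta(t_0)+\chi(t/t_0)\big(\theta(t)-\theta(t_0)\big),\qquad\Theta(v)=\tilde\theta(\sin^2v),\qquad\omega=|\sin v|+1/k.$$
We claim that the differences of order $r=\lceil\gamma\rceil$ satisfy
\begin{equation}\label{diff}
|\Delta_\sigma^r\Theta(v)|\lesssim k^{-\gamma}\omega^{2\alpha-2-\gamma}(1+k|\sigma|)^C.
\end{equation}
By $(I.i)$, the function $t\mapsto\Theta(v+\omega t)-\Theta(v)$ has $C^\gamma$-norm $\lesssim\omega^{2\alpha-2}$ on $[-1/2,1/2]$. This gives (\ref{diff}) if $r|\sigma|\le\omega/2$. In the opposite case $1\le k\omega\lesssim k|\sigma|$, and (\ref{osc}) bounds the difference by $Ck^{2-2\alpha}(1+k|\sigma|)^C$. This again gives (\ref{diff}).

Take a generalized Jackson kernel $\mathcal J$, that is, an even nonnegative trigonometric polynomial of degree at most $k$ with $\int_{-\pi}^\pi\mathcal J=1$ and $\int_{-\pi}^\pi(1+k|\sigma|)^C\mathcal J(\sigma)\,d\sigma\lesssim1$; see \cite[Chapter 7]{DL}. The function
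$$\Theta(v)-(-1)^r\int\Delta_\sigma^r\Theta(v)\mathcal J(\sigma)\,d\sigma=\sum_{m=1}^r(-1)^{m+1}\binom rm\int\Theta(v+m\sigma)\mathcal J(\sigma)\,d\sigma$$
is an even, $\pi$-periodic trigonometric polynomial of degree at most $k$. It therefore equals $q(\sin^2v)$ for a polynomial $q$ of degree at most $k/2$. By (\ref{diff}),
$$|\tilde\theta(t)-q(t)|\lesssim k^{-\gamma}(t+t_0)^{\alpha-1-\gamma/2}.$$

Let $P(t)=tq(t)$. For $t\ge2t_0$ the error is $\lesssim k^{-\gamma}t^{\alpha-\gamma/2}$, which has the required size. For $t<2t_0$, (\ref{osc}) bounds it by a constant times
$$t\int_t^{4t_0}y^{\alpha-2}\,dy\le t^{\beta'}\int_0^{4t_0}y^{\alpha-\beta'-1}\,dy\lesssim t^{\beta'}k^{-2(\alpha-\beta')}.$$
This proves the lemma.
\end{proof}

For $x\in A_{ij}$ put $f^\circ(x)=f^-(x)$ if $j>i$, and $f^\circ(x)=0$ if $j=i$. Then $\xi(x)=(f(x)-f^\circ(x))/y_j$ lies in $[0,1]$. We write
\begin{equation}\label{dec}
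\phi(f(x))=U_x(f(x))+P_x(\xi(x))+e(x),
\end{equation}
where the known polynomials $U_x$ and $P_x$ are chosen as follows.

If $j=i$, let $U_x=0$ and take $P_x$ from Lemma \ref{app} with $y=y_i$. If $j>i$, the interval $[f^\circ(x),f^\circ(x)+y_j]$ lies in $[y_{i+2},2y_i]$. By Jackson's theorem, $\phi$ is approximated on it within $Cy_i^\alpha(y_j/ky_i)^\gamma$ by a polynomial of degree at most $k$. Let $U_x$ be the Taylor polynomial of $\phi$ at $f^\circ(x)$ of degree $2\wedge(\lceil\gamma\rceil-1)$. Let $P_x$ be the approximating polynomial minus $U_x$, expressed in the variable $\xi$.

With $L_i=1+|\log y_i|$ we have in both cases
\begin{gather}
U_x(y)=a_0(x)+a_1(x)y+a_2(x)y^2,\qquad|a_r(x)|\lesssim L_iy_i^{\alpha-r},\nonumber\\
\sup_{[0,1]}|P_x|\lesssim\Gamma_{ij}:=\ell\,y_i^\alpha(y_j/y_i)^{\gamma\wedge3}.\label{Gam}
\end{gather}
Lemma \ref{app} with $\beta'=\beta$, together with $(D.ii)$, gives
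\begin{equation}\label{eout}
\int_{A_{JJ}}|e|\lesssim\tau^{\alpha-\beta}\ell^{-(\gamma\wedge2(\alpha-\beta))}.
\end{equation}
Put $\nu=(a\gamma)\wedge\frac34$. Summing over admissible $j$, we get
$$\sum_j\pi_{ij}(y_j/y_i)^\gamma\le z_i\sum_j(y_j/y_i)^{(\nu-1)/a}\lesssim z_i^\nu.$$
Hence Lemma \ref{vol}, and Lemma \ref{app} with $\beta'=0$, give
\begin{equation}\label{ein}
\sum_j\int_{A_{ij}}|e|\lesssim y_i^\alpha V_i\big(\ell^{-\gamma}z_i^\nu+\ell^{-(\gamma\wedge2\alpha)}z_i\big),\qquad i<J.
\end{equation}

It remains to estimate the integrals of the first two terms of (\ref{dec}). Levels $i<J$ with $S_i=\emptyset$ are omitted from now on. For the others, $w_i:=V_i/h_i^d\gtrsim1$.

\begin{lem}\label{quad}
Let $i<J$ and $E=\bigcup_jA_{ij}$. There is an estimator of $\int_EU_x(f(x))\,dx$ with error
$$\lesssim L_i\,y_i^\alpha V_i\Big\{\Big(\frac{z_i}{\ell w_i}\Big)^{1/2}+\Big(\frac{z_i}{\ell\sqrt{w_i}}\Big)^b\Big\}.$$
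\end{lem}
\begin{proof}
Write $y=y_i$, and recall that $f\le y$ on $E$. The integral of $a_0$ is known. The unbiased estimator $(2/n)\int_Ea_1\,dN'$ of $\int_Ea_1f$ has variance $\lesssim L_i^2y^{2\alpha-1}|S_i|/n$.

For a dyadic $h\le h_{i+1}$, let $\Pi$ be the orthogonal projection of $L_2(E)$ onto the functions that agree with an element of $\pc$ on each cube of side $h$. Its rank is at most $D|S_i|h^{-d}$. Regard $a_2$ as a multiplication operator and put
$$G=a_2\Pi+\Pi a_2-\Pi a_2\Pi=a_2-(1-\Pi)a_2(1-\Pi).$$
We use the same letter for the kernel of $G$, and estimate $\int_Ea_2f^2$ by $(2/n)^2\iint G\,dN'dN''$. By (\ref{taylor}), the absolute bias is
$$\Big|\int_Ea_2(f-\Pi f)^2\Big|\lesssim L_iy^{\alpha-2}|S_i|h^{2s}.$$
The operator norm of $G$ is at most $3\|a_2\|_\infty$, and its Hilbert--Schmidt norm is at most $3\|a_2\|_\infty(\mathrm{rank}\,\Pi)^{1/2}$. So the variance is
$$\frac4n\int_E(Gf)^2f+\frac4{n^2}\iint G(x,x')^2f(x)f(x')\,dx\,dx'\lesssim L_i^2|S_i|\Big(\frac{y^{2\alpha-1}}n+\frac{y^{2\alpha-2}}{n^2h^d}\Big).$$
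Choose $h$ with $(h/h_i)^{2s+d/2}\asymp(z_i/\ell)(|S_i|/h_i^d)^{-1/2}$. This gives the stated bound with $|S_i|$ in place of $V_i$, also in the definition of $w_i$. The bound is increasing in this volume, so Lemma \ref{vol} completes the proof.
\end{proof}

\begin{lem}\label{high}
There is an estimator of $\int_{A_{ij}}P_x(\xi(x))\,dx$ with error
$$\lesssim n^{C\eta}\,\Gamma_{ij}|A_{ij}|^{1-a}h_j^{da}\quad\text{if }i<J,\qquad\qquad\lesssim n^{C\eta-c}\,\tau^{\alpha-\beta}\quad\text{if }i=j=J.$$
\end{lem}
\begin{proof}
Write $A,\Gamma,y,u,h$ for $A_{ij},\Gamma_{ij},y_i,y_j,h_j$. Put $v=|A|$ if $i<J$, and $v=\tau^{-\beta}$ if $i=J$. In both cases $\int_Af\lesssim yv$. If $i<J$ and $v<h^d$, the estimator $0$ has error $\lesssim\Gamma v$, which suffices. So we assume that $v\ge h^d$.

By (\ref{Gam}) and the standard bound on the coefficients of a polynomial bounded on $[0,1]$,
$$P_x(\xi)=\sum_{r=0}^kc_r(x)\xi^r,\qquad|c_r(x)|\le C^k\Gamma.$$
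The constant term is known, and it vanishes if $i=J$. The linear term has an unbiased estimator based on $(k/nu)\int_Ac_1\,dN_1$. Its variance is at most $C^k\Gamma^2vh^d$, because $ky/(nu^2)\le\delta_{ij}\le h^d$.

For the higher powers, let $K_{x,m}$ be the kernel at $x\in A$ obtained from (\ref{Ed}). For $1\le l\le k$ and $m\ge0$ put
$$\hat\xi_{l,m}(x)=\frac1u\Big(\frac kn\int K_{x,m}\,dN_l-f^\circ(x)\Big),\qquad Y_{l,m}=\hat\xi_{l,m}-\hat\xi_{l,m-1},$$
where $\hat\xi_{l,-1}=0$. Lemma \ref{ker} and (\ref{taylor}) give $|\E\hat\xi_{l,m}-\xi|\lesssim2^{-sm}$. Since $f\le y$ wherever $K_{x,m}\ne0$, we also have
$$g_m(x):=\frac1y\int|K_{x,m}|f\lesssim1,\qquad\mathrm{Var}\,\hat\xi_{l,m}(x)\lesssim2^{(d+\eta)m}g_m(x).$$
Thus $\sum_m\E Y_{l,m}=\xi$, and on $A$
\begin{equation}\label{Ysup}
|\E Y_{l,m}|\lesssim2^{-sm},\qquad\E Y_{l,m}^2\lesssim2^{(d+\eta)m}.
\end{equation}
We shall also need
\begin{equation}\label{Yint}
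\int_A|\E Y_{l,m}|\lesssim v\,2^{\eta m},\qquad\int_A\E Y_{l,m}^2\lesssim v\,2^{(d+2\eta)m}.
\end{equation}
For $i<J$ this follows from (\ref{Ysup}). For $i=J$ it follows from $|\E\hat\xi_{l,m}|\le g_m$, the variance bound above, and
$$\int_Ag_m\lesssim\frac{2^{\eta m}}{z_J\,y}\int_{\{f\le y\}}f\lesssim2^{\eta m}v.$$

For $2\le r\le k$ and $T\ge0$, estimate $\xi(x)^r$ by
$$W_r(x)=\sum_{|\mathbf m|\le T}\ \prod_{l=1}^rY_{l,m_l}(x),\qquad|\mathbf m|=m_1+\cdots+m_r.$$
The factors of each product are independent. We use repeatedly that $\sum_{\mathbf m}2^{-\eta|\mathbf m|}\le C^r$. The restrictions of $W_r$ to different cubes of side $h$ are independent. So the Cauchy--Schwarz and Minkowski inequalities, with (\ref{Yint}) for one factor and (\ref{Ysup}) for the others, give
\begin{equation}\label{sd}
\Big(\mathrm{Var}\int_Ac_rW_r\Big)^{1/2}\le C^k\Gamma\Big(h^d\int_A\E W_r^2\Big)^{1/2}\le C^k\Gamma(vh^d)^{1/2}\,2^{(d/2+2\eta)T}.
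\end{equation}

The bias consists of the terms with $|\mathbf m|>T$. If $i<J$, it is at most $C^k\Gamma v2^{-(s-\eta)T}$ by (\ref{Ysup}). Choose $T$ so that $2^{(2s+d)T}=v/h^d$. Then $T\lesssim\ell$, since $v\le|S_i|\lesssim1/\tau$ and $h^d\ge\delta_{ij}\gtrsim\rho$. Summing over $r$ gives the first assertion.

If $i=J$, apply (\ref{Yint}) to the factor with the smallest index, which is at most $|\mathbf m|/2$, and (\ref{Ysup}) to the others. The bias is then at most
$$C^k\Gamma v\sum_{|\mathbf m|>T}2^{-(s-\eta)|\mathbf m|/2}\le C^k\Gamma v\,2^{-sT/4}.$$
Take $2^T=h^{-1/2}$. Together with (\ref{sd}) this gives the total error $C^k\Gamma v(h^{s/8}+h^{d/8})$. As $h\le n^{-c}$, the second assertion follows.
\end{proof}

Let $\hat I$ be the sum of the estimators of Lemmas \ref{quad} and \ref{high}. For $i<J$ and $t=y_j/y_i$, Lemma \ref{vol} shows that the bound of Lemma \ref{high} is
$$\lesssim n^{C\eta}\,y_i^\alpha V_i\,w_i^{-a}\;t^{(\gamma\wedge3)+da/s}\,(z_it^{-1/a})^{1-a}.$$
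This is a power of $t\in[z_i^a,1]$, so it is largest at an endpoint. It is therefore $\lesssim n^{C\eta}y_i^\alpha V_iw_i^{-a}z_i^\kappa$, where
\begin{equation}\label{kap}
\kappa:=\min\Big\{a\Big((\gamma\wedge3)+\frac d{2s+d}\Big),\ 1-a\Big\}>\min\Big\{a\gamma,\ b,\ \frac12\Big\}.
\end{equation}
For $\gamma>3$ the strict inequality uses $b=a\big(2+\frac{2d}{4s+d}\big)<a\big(3+\frac d{2s+d}\big)$. There are $O(\ell)$ admissible $j$ for each $i$. With (\ref{eout}) and (\ref{ein}) we conclude that the error of $\hat I$ is
\begin{equation}\label{master}
\lesssim\tau^{\alpha-\beta}\big(\ell^{-(\gamma\wedge2(\alpha-\beta))}+n^{C\eta-c}\big)+\sum_{i<J}y_i^\alpha V_i\,(e_{i1}+\cdots+e_{i5}),
\end{equation}
where
\begin{gather*}
e_{i1}=\ell^{-\gamma}z_i^\nu,\qquad e_{i2}=\ell^{-(\gamma\wedge2\alpha)}z_i^{3/4},\\
e_{i3}=L_i\Big(\frac{z_i}{\ell w_i}\Big)^{1/2},\qquad e_{i4}=L_i\Big(\frac{z_i}{\ell\sqrt{w_i}}\Big)^b,\qquad e_{i5}=n^{C\eta}w_i^{-a}z_i^\kappa.
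\end{gather*}

Consider first $e_{i1}$. The sequence $y_i^{\alpha-\beta}z_i^\nu$ is geometric, with end values of orders $\rho^\nu$ and $\tau^{\alpha-\beta}$. If $\beta>0$, then $\sum_iy_i^\beta V_i\lesssim\int f^\beta\lesssim1$, so the contribution of these terms is
$$\lesssim\ell^{-\gamma}(\rho^\nu+\tau^{\alpha-\beta})\lesssim r_n.$$
If $\beta=0$, then $V_i\le M$, and the same bound holds unless the sequence is constant. By the assumption of the theorem, a constant sequence requires $\nu=3/4$, and then the contribution is $\lesssim\ell\rho^{3/4}\lesssim n^{-1/2}$. The terms $e_{i2}$ are handled in the same way.

For $r=3,4,5$, the product $y_i^\alpha V_ie_{ir}$ increases with $V_i$, so we may replace $V_i$ by $Cy_i^{-\beta}$. Apart from the factors $L_i$ and $n^{C\eta}$, each product is then a power of $y_i$. At $y_i\asymp\tau$ all three are $\lesssim n^{-c}r_n$, because now $w_i\gtrsim\tau^{-d/s}$. At $y_i\asymp1$ they are of orders $n^{-1/2}$, $n^{-b}$ and $\rho^\kappa$.

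Interpolating between the two ends, the products with $r=3,4$ are $\lesssim r_nL_iy_i^c$, and their sum is $\lesssim r_n$. By (\ref{kap}), those with $r=5$ have sum $\lesssim\ell n^{C\eta-c}r_n$. Choosing $\eta$ small enough, we find that (\ref{master}) is $\lesssim r_n$. \qed

\section{Proof of Theorem 1.2: the lower bound}

Fix a compactly supported $C^\infty$ density $f_0$ that equals $1/2$ on $[0,1]^d$.

The first two terms of (\ref{rate}) follow from the classical arguments of \cite{BR,BM}. Let $\phi$ be smooth on $(0,\infty)$ with $\phi''(1/2)\ne0$. The class $\Phi(\alpha,\gamma)$ contains such functions. There is a smooth $\psi$, compactly supported in $\{f_0>0\}$, with $\int\psi=0$ and $\int\phi'(f_0)\psi\ne0$. Comparing $f_0$ with $f_0+cn^{-1/2}\psi$ gives $R_n(\phi)\gtrsim n^{-1/2}$.

Next place $N\asymp h^{-d}$ disjoint cubes of side $h$ in $[0,1]^d$. On each of them add to $f_0$ a smooth bump of integral zero and height $h^s$, with an independent random sign. For every choice of signs, $I_\phi$ changes by at least $ch^{2s}$. The $\chi^2$-divergence of the resulting mixture from $f_0^{\otimes n}$ is at most $\cosh(Cnh^{2s+d})^N-1$, which is small for $h=cn^{-2/(4s+d)}$. Hence
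\begin{equation}\label{class}
R_n(\phi)\gtrsim n^{-1/2}+n^{-b}.
\end{equation}

For the other terms we match moments. In this section $k=\lceil8\ell\rceil$. Fix a smooth function $\psi$ with values in $[0,1]$ and compact support in $(0,1)^d$, equal to $1$ on a set of measure $1-\eta_0$, where $\eta_0$ is a small constant. Let $y\ge0$, $0<u\le1$ and $h=u^{1/s}$ satisfy
\begin{equation}\label{info}
2nh^du^2\le\ell(y+u).
\end{equation}
Take $N\le n^2$ disjoint cubes of side $h$, and let $\psi_r$ be the rescaled copy of $\psi$ on the $r$th cube. Let $g_0\ge0$ be equal to $y$ on all these cubes, and put
$$g=g_0+\sum_{r=1}^Nt_r\psi_r,\qquad m=\int g.$$
The $t_r$ are independent, all with law $\mu_+$ or all with law $\mu_-$. Here $\mu_\pm$ are probability measures on $[0,u]$ with the same moments up to order $k$.

\begin{lem}\label{tv}
Suppose that $m\to1$ in probability under both priors. Then the total variation distance between the two marginal laws of a sample of size $n$ from $g/m$ tends to zero.
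\end{lem}
\begin{proof}
A Poisson process with intensity $2ng$ has at least $n$ points with probability tending to one, and its points are drawn from $g/m$. So it suffices to compare the two mixtures of these processes, which are products over the cubes.

On one cube, let $\Lambda_t$ be the likelihood ratio of the parameter $t$ with respect to the parameter $u$. Under the latter,
$$\E\Lambda_t\Lambda_{t'}=\exp\{\lambda(1-t/u)(1-t'/u)\},\qquad\lambda=2nu^2\int\frac{\psi_r^2}{y+u\psi_r}\le\ell,$$
by (\ref{info}). Expanding the exponential and using the equality of moments gives
$$\E\Big(\int\Lambda_t\,d(\mu_+-\mu_-)(t)\Big)^2\le4\sum_{j>k}\frac{\ell^j}{j!}\le4e^{-k}.$$
The distance between the two mixtures is thus at most $Nn^{-4}\to0$.
\end{proof}

We use two signed measures that annihilate the polynomials of degree at most $k$. The first sits on the Chebyshev points $\sin^2(\pi j/(2k+2))$, $0\le j\le k+1$, with weights $(-1)^j/(k+1)$, halved at the two ends. The points in $[1/4,3/4]$ carry a fixed proportion of its variation, and each of them is at distance $\gtrsim1/k$ from all other points.

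For the second, fix an integer $q\ge2\alpha+3$. On the nodes
$$\{0,1,4,\ldots,k^2\}\cup\{\tfrac12,\tfrac13,\ldots,\tfrac1{q+1}\}$$
put the divided-difference weights
\begin{equation}\label{dd}
\sigma(z)=\frac{(k!)^2}{\prod_{z'\ne z}(z-z')}.
\end{equation}
For $1\le j\le k$ we have $\prod_{0\le i\le k,\,i\ne j}|j^2-i^2|=(k-j)!(k+j)!/2$. Hence $|\sigma(j^2)|\lesssim j^{-2q}$ and $|\sigma(1)|\ge1$. The remaining weights are bounded, since $\prod_{j\ge1}(1-1/(2j^2))>0$. Therefore
\begin{equation}\label{mom}
1\le|\sigma(1)|\le\sum_z(1+z)^{2\alpha+2}|\sigma(z)|\lesssim1.
\end{equation}

In each of the following three constructions, we dilate the signed measure so that its largest node is $u$, and let $\mu_\pm$ be its normalized positive and negative parts. The constant factor in $u$ is chosen so that (\ref{info}) holds.
\begin{itemize}
\item[(A)] Use the Chebyshev measure, with $y=1/4$, $u\asymp\rho^a$ and $Nh^d\asymp1$. The cubes lie in $[0,1]^d$, and $g_0$ is $f_0/2$ plus a multiple of a distant translate of $f_0$.
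\item[(B)] Use the Chebyshev measure, with $y=0$, $u\asymp\tau$ and $Nh^d\asymp\tau^{-\beta}$. Here $g_0$ is a multiple of a translate of $f_0$ supported away from the cubes.
\item[(C)] Use the measure (\ref{dd}), with $y=0$, $u\asymp\tau$, $Nh^d\asymp\ep^{-\beta}$, and $g_0$ as in (B). The dilation factor is $u/k^2\asymp\ep$, so $\E t_r^p\lesssim\ep^p$ for $0\le p\le2\alpha+2$ by (\ref{mom}).
\end{itemize}
We choose the constant factor in $N$ so that the bumps have expected mass at most $1/2$, and the multiple in $g_0$ so that $\E m=1$. In all three cases
$$n^c\le N\le n^2,\qquad\mathrm{Var}\,m\le Nh^{2d}\E t_r^2\lesssim\rho,\qquad\|g\|_{C^s}\lesssim1,\qquad\E\int_{\{g>0\}}g^\beta\lesssim1,$$
with constants independent of $M$. So Lemma \ref{tv} applies. If $M_0$ is large, then $g/m\in\fc$ with probability at least $0.95$ under both priors.

Put $\bar\phi(t)=\int_{[0,1]^d}\phi(y+t\psi)$. Then $I_\phi(g)$ is a constant plus $h^d\sum_r\bar\phi(t_r)$, and its two means differ by
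$$G=Nh^d\Delta,\qquad\Delta=\Big|\int\bar\phi\,d(\mu_+-\mu_-)\Big|.$$
We claim that $R_n(\phi)\gtrsim G$, provided that
\begin{equation}\label{cond}
\int\bar\phi^2\,d\mu_\pm\lesssim\ell^2\Delta^2,\qquad|t\phi'(t)|\lesssim t^\beta\ \text{ on }(0,M],\qquad G/\sqrt\rho\to\infty.
\end{equation}
Indeed, the standard deviation of $I_\phi(g)$ is then $\lesssim G\ell/\sqrt N=o(G)$, and $I_\phi(g/m)-I_\phi(g)=O_P(\sqrt\rho)=o_P(G)$. So with probability at least $0.9$, the density $g/m$ is in $\fc$ and $I_\phi(g/m)$ is within $G/4$ of the relevant mean. An estimator with maximal risk $R$ then gives a test between the priors whose two error probabilities are at most $0.1+16R^2/G^2$. Lemma \ref{tv} forces $R\gtrsim G$.

It remains to choose $\phi$. In (A) and (B), select the nodes in $[u/4,3u/4]$ and put $\delta=cu/k$. In (C), select the node $u/k^2$ and put $\delta=u/(2k^2)$. Each selected node $t$ is at distance at least $\delta$ from all other nodes. Moreover $y+t\asymp\bar y$, where $\bar y=1$, $\tau$ and $\ep$ in the three cases.

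Let $\chi$ be smooth and supported in $[-1/2,1/2]$, with $0\le\chi\le\chi(0)=1$. Define
$$\phi(v)=c\,\bar y^\alpha(\delta/\bar y)^\gamma\sum_{t\text{ selected}}\pm\,\chi\Big(\frac{v-y-t}\delta\Big),$$
where the sign is that of $(\mu_+-\mu_-)\{t\}$. For small $c$ this function belongs to $\Phi(\alpha,\gamma)$, and it is $1$-Lipschitz when $\alpha=\gamma=1$. The set $\{\psi=1\}$ contributes at least $c(1-\eta_0)\|\phi\|_\infty$ to $\Delta$, and its complement contributes at most $2\eta_0\|\phi\|_\infty$ in absolute value. For small $\eta_0$ we therefore have $\Delta\asymp\|\phi\|_\infty$.

The first two conditions in (\ref{cond}) now hold, and in the three cases $G$ has the orders
$$\ell^{-\gamma}\rho^{a\gamma},\qquad\ell^{-\gamma}\tau^{\alpha-\beta},\qquad\ell^{-2(\alpha-\beta)}\tau^{\alpha-\beta}.$$
Each of these has the form $\ell^{-p}\rho^{p'}$. If $p'<1/2$, the last condition in (\ref{cond}) holds. If $p'\ge1/2$, then $p\ge1$, so the term is at most $n^{-1/2}$ and is covered by (\ref{class}). This accounts for every term of (\ref{rate}). \qed

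\section{Proof of Theorem 1.3}

Throughout we take $\gamma\ge\max(2\alpha,\,3,\,2+d/s)$. Then the exceptional case of Theorem \ref{t2} does not occur, and $r_n\asymp n^{-1/2}+n^{-b}+\ep^{\alpha-\beta}$. This is the upper bound in (a).

For the lower bound, (\ref{class}) applies to both integrands. To obtain the last term we use construction (C). Write the divided difference (\ref{dd}) of $z^\alpha$ as a Cauchy integral, and collapse the contour onto the negative axis. The node $0$ is first moved slightly to the right and then recovered in the limit. This gives
\begin{equation}\label{cauchy}
\sum_z\sigma(z)z^\alpha=\pm\frac{\sin\pi\alpha}\pi\int_0^\infty\frac{t^{\alpha-1}\,dt}{\prod_{j=1}^k(1+t/j^2)\,\prod_{j=2}^{q+1}(t+1/j)},
\end{equation}
with a sign that does not depend on $\alpha$. The integral over $(0,1)$ is bounded below uniformly in $k$. Hence $|\sum\sigma(z)z^\alpha|\gtrsim1$ for non-integer $\alpha$. Differentiating (\ref{cauchy}) at $\alpha=1$ gives $|\sum\sigma(z)z\log z|\gtrsim1$.

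In construction (C), $\bar\phi$ is a positive multiple of $\phi$ plus a linear function. Thus $\Delta\asymp\ep^\alpha$ and $G\asymp\ep^{\alpha-\beta}$. The first condition in (\ref{cond}) follows from (\ref{mom}), and the second holds because $\alpha>\beta$. As in Section 4, either the third holds or $G\lesssim n^{-1/2}$. This proves (a).

For (b), let $\beta=1$ and put $r_n'=n^{-1/2}+\ep^{1-1/\alpha}$. The lower bound $n^{-1/2}$ follows from the two-point argument of Section 4. For the other term use construction (C), replacing $f_0$ by a dilate so flat that $\int g_0^\alpha\le\ep^{\alpha-1}$. Under the two priors, $\int g^\alpha$ concentrates with relative error $o_P(1)$ at two values that are $O(\ep^{\alpha-1})$ and differ by at least $c\ep^{\alpha-1}$. Since $m\to1$, the corresponding values of $\|g/m\|_\alpha$ are separated by $c\ep^{1-1/\alpha}$. Lemma \ref{tv} gives the lower bound.

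For the upper bound we return to (\ref{master}) with $\phi(y)=y^\alpha$, where now $\nu=3/4$. Markov's inequality gives $V_i\lesssim1/y_i$ and $y_i^\alpha V_i\lesssim\|f\|_\alpha^\alpha$. The latter implies
$$y_i^\alpha V_i\lesssim\|f\|_\alpha^{\alpha-1}\,y_iV_i^{1/\alpha}.$$
Since $2\alpha-1\ge2(1-1/\alpha)$, we have
$$\sum_{i<J}y_iV_i^{1/\alpha}(e_{i1}+e_{i2})\lesssim\ell^{-2\alpha}\sum_{i<J}y_i^{1-1/\alpha}z_i^{3/4}\lesssim\ell^{1-2\alpha}(\tau^{1-1/\alpha}+\rho^{3/4})\lesssim r_n'.$$

For $r=3,4,5$, the product $y_iV_i^{1/\alpha}e_{ir}$ is a monomial in $(y_i,V_i)$, apart from the factors $L_i$ and $n^{C\eta}$. We have $\tau\lesssim y_i\lesssim1$ and $y_i^{d/s}\lesssim V_i\lesssim1/y_i$. In logarithmic coordinates, and up to constants, this is a triangle whose vertices correspond to
$$(1,1),\qquad(\tau,\tau^{d/s}),\qquad(\tau,1/\tau).$$
At the second vertex the three monomials are $\lesssim\tau$, and at the third they are $\lesssim n^{-c}\tau^{1-1/\alpha}$. Both bounds are $\lesssim n^{-c}r_n'$. At the first vertex they are of orders $n^{-1/2}$, $n^{-b}$ and $\rho^\kappa$. Since $b>s/(s+d)$, the first two of these are $\lesssim r_n'$, and the last is $\lesssim n^{-c}r_n'$ by (\ref{kap}).

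As in Section 3, the products are therefore $\lesssim r_n'L_iy_i^c$ for $r=3,4$, and $\lesssim n^{C\eta-c}r_n'$ for $r=5$. For small $\eta$, the conditional error of $\hat I$ as an estimator of $\|f\|_\alpha^\alpha$ is thus
$$\lesssim\ep^{\alpha-1}+\|f\|_\alpha^{\alpha-1}r_n'\le(r_n')^\alpha+\|f\|_\alpha^{\alpha-1}r_n'.$$

Estimate $\|f\|_\alpha$ by $(\hat I\vee0)^{1/\alpha}$. For $x\ge0$ and $t>0$,
$$|x^{1/\alpha}-t|\le\min\{|x-t^\alpha|^{1/\alpha},\ t^{1-\alpha}|x-t^\alpha|\}.$$
Use the first bound and Jensen's inequality if $\|f\|_\alpha\le r_n'$, and the second bound otherwise. In both cases the error is $\lesssim r_n'$. The exceptional events of Section 3 add $O(\ell/n)$, which completes the proof. \qed

\begin{thebibliography}{99}

\bibitem{BS} T.~B. Berrett and R.~J. Samworth. Efficient functional estimation and the super-oracle phenomenon. \emph{Ann. Statist.} 51 (2023), 668--690.

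\bibitem{BR} P.~J. Bickel and Y.~Ritov. Estimating integrated squared density derivatives: sharp best order of convergence estimates. \emph{Sankhy\=a Ser. A} 50 (1988), 381--393.

\bibitem{BM} L.~Birg\'e and P.~Massart. Estimation of integral functionals of a density. \emph{Ann. Statist.} 23 (1995), 11--29.

\bibitem{BBL} S.~Boucheron, O.~Bousquet and G.~Lugosi. Theory of classification: a survey of some recent advances. \emph{ESAIM Probab. Stat.} 9 (2005), 323--375.

\bibitem{DL} R.~A. DeVore and G.~G. Lorentz. \emph{Constructive Approximation}. Springer, 1993.

\bibitem{DE} J.~Dony and U.~Einmahl. Weighted uniform consistency of kernel density estimators with general bandwidth sequences. \emph{Electron. J. Probab.} 11 (2006), 844--859.

\bibitem{GKZ} E.~Gin\'e, V.~Koltchinskii and J.~Zinn. Weighted uniform consistency of kernel density estimators. \emph{Ann. Probab.} 32 (2004), 2570--2605.

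\bibitem{GL1} A.~Goldenshluger and O.~Lepski. Minimax estimation of norms of a probability density: I. Lower bounds. \emph{Bernoulli} 28 (2022). arXiv:2008.10979.

\bibitem{GL2} A.~Goldenshluger and O.~Lepski. Minimax estimation of norms of a probability density: II. Rate-optimal estimation procedures. \emph{Bernoulli} 28 (2022).

\bibitem{HJM} Y.~Han, J.~Jiao and R.~Mukherjee. On estimation of $L_r$-norms in Gaussian white noise models. \emph{Probab. Theory Related Fields} 177 (2020), 1243--1294.

\bibitem{HJWW} Y.~Han, J.~Jiao, T.~Weissman and Y.~Wu. Optimal rates of entropy estimation over Lipschitz balls. \emph{Ann. Statist.} 48 (2020), 3228--3250. arXiv:1711.02141.

\bibitem{HS} N.~W. Hengartner and P.~B. Stark. Finite-sample confidence envelopes for shape-restricted densities. \emph{Ann. Statist.} 23 (1995), 525--550.

\bibitem{KP} G.~Kerkyacharian and D.~Picard. Estimating nonquadratic functionals of a density using Haar wavelets. \emph{Ann. Statist.} 24 (1996), 485--507.

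\bibitem{La} B.~Laurent. Efficient estimation of integral functionals of a density. \emph{Ann. Statist.} 24 (1996), 659--681.

\bibitem{LNS} O.~Lepski, A.~Nemirovski and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113 (1999), 221--253.

\bibitem{PR} T.~Patschkowski and A.~Rohde. Adaptation to lowest density regions with application to support recovery. \emph{Ann. Statist.} 44 (2016), 255--287.

\bibitem{TLRV} E.~Tchetgen, L.~Li, J.~Robins and A.~van der Vaart. Minimax estimation of the integral of a power of a density. \emph{Statist. Probab. Lett.} 78 (2008), 3307--3311.

\bibitem{WY} Y.~Wu and P.~Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Trans. Inform. Theory} 62 (2016), 3702--3720.

\end{thebibliography}

\end{document}
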